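# Leak-Free Storage Behind the Meter: Three-Level Tariffs and the Cost of Learning under Decentralized Integration

Claude

*Autonomous unpublished manuscript*

**Abstract**—A retail utility sets $N$ day-ahead hourly prices under net metering. It knows neither the linear demand of its consumers nor the batteries they own, and it observes only the noisy aggregate load. The batteries may differ arbitrarily in capacity, initial charge, power limits, efficiencies, and linear wear costs. They are assumed to be time-invariant and free of self-discharge.

It is shown that the arbitrage value of any such population, at any tariff, is a universal linear combination of its values at three-level time-of-use tariffs. Polynomially many tariff shapes suffice. Consequently, one nonadaptive experiment of $\mathrm{poly}(N)\,\varepsilon^{-4}$ days, up to logarithms, yields $\varepsilon$-accurate tariffs along the whole Pareto front of retail profit and consumer surplus, for all wholesale prices at once.

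The exponent four is optimal for every $N\ge2$. In comparison, exponent two suffices when the utility owns the batteries, and exponent at least $N+2$ is needed for arbitrary convex resources. For populations with diffuse costs, a fixed wholesale price, and a weight on consumer surplus below one, the minimax regret over $T$ days is of order $T^{3/4}$ up to logarithms. All bounds concern observations, not running time.

## I. Introduction

A home battery changes the meaning of a retail price. An air conditioner adjusts its consumption gradually as prices move. A battery compares every hour with the others, and a small change in one price can reverse its schedule for the day.

A utility that recovers its costs through the price of energy must anticipate this response. If it misjudges the response, it misses its revenue target and has to raise rates. Such increases are the first step of the so-called death spiral [2], [4].

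The batteries, however, sit behind the meter. They differ in size, efficiency, and age, and their owners value wear differently. The utility sees only their combined effect, mixed with all other consumption.

### A. Integration Models under Incomplete Information

Jia and Tong [1] compared *centralized integration*, in which the utility owns the storage, with *decentralized integration*, in which consumers own it. Their tool was the Pareto front between consumer surplus (CS) and retail profit (RP) in a Stackelberg game with complete information. They left open what happens when the models are unknown, and they suggested that the ranking might then change.

A more basic question comes first: can the utility find the decentralized front at all? Its payoff is a nonconcave, possibly discontinuous function of $N$ prices. For general followers, the number of trials needed to optimize such a function is exponential in $N$. We show that batteries avoid this obstacle, and we determine the exact exponent of the cost of learning.

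### B. Related work

Three areas are relevant: (i) retail tariffs with distributed resources; (ii) learning prices from responses; (iii) aggregate models of storage.

*1) Retail tariffs with distributed resources:* The framework of [1] was extended to connection charges in [3] and to adoption dynamics in [4]. In these works the utility knows the response of its consumers.

*2) Learning prices from responses:* Online pricing for affine demand was studied in [5]. Efficient methods also exist for objectives that admit a concave reformulation, such as social welfare [6] or a convex measure of grid risk [7]. These methods do not cover retail profit with hidden batteries.

The closest general theory is online contract design. Zhu *et al.* [8] showed that exponentially many samples are necessary there. Ai, Simchi-Levi, and Zhong [9] obtained the minimax regret exponent $m/(m+1)$ for $m$ outcomes. Our exponents do not depend on the dimension.

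We borrow two ideas from this literature. One is to make a price robust by moving it slightly toward the leader's own valuation [8], [10]. The other is to prove lower bounds by perturbing an equal-revenue instance [11].

*3) Aggregate models of storage:* Exact aggregate descriptions are known under restrictions such as one-directional operation; see, for example, [12]. Liu *et al.* [13] treat a broader class of devices and fit a virtual battery to price responses. Their error bound contains the covering radius of the tested price directions, which decays very slowly in high dimension. For our class of devices, an exact identity replaces the covering.

Our proof uses the threshold decomposition familiar from total variation minimization [14] and the barycentric spanners of [15]. The identification of Preisach hysteresis from a two-parameter family of experiments [16] is a conceptual precedent.

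### C. Summary of results and notations

Theorem 1 is the structural result: three-level tariffs determine the value of storage at every tariff. Theorem 2 shows that unknown demand does not reverse the ranking of the two integration models, as measured by the weighted payoff of [1]. Theorems 3 and 4 show that the decentralized front costs $\varepsilon^{-4}$ days, up to logarithms and factors depending on $N$. Theorem 5 treats regret. The results assume net metering, linear demand, and a fixed population of time-invariant, leak-free batteries with linear wear costs.

We write $x^+=\max\{x,0\}$ and $[N]=\{1,\dots,N\}$, with $N\ge 2$. The symbol $\mathrm{poly}(N)$ denotes a universal polynomial, which may change from line to line.

## II. System Model

### A. Dynamic Pricing and Demand

The utility posts a day-ahead hourly price $\pi$. Units are chosen so that $\pi$ and the known expected wholesale price $\lambda$ lie in $\Pi=[0,1]^N$.

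As in [1], expected demand is $b-G\pi$, with $G$ symmetric and positive semidefinite. The associated surplus is $\pi^{T}G\pi/2-b^{T}\pi$, plus a constant that we drop. Net-metered renewables subtract their mean output from $b$, so they are included in the model.

### B. Storage and Consumer Surplus

A battery $\theta$ has capacity $C$, initial level $B_0\in[0,C]$, power limits $r^{\rm u},r^{\rm d}\ge0$, efficiencies $\tau,\rho\in(0,1]$, and wear costs $\psi_+,\psi_-\ge0$. Its arbitrage value is

$$
\begin{aligned}
Q_\theta(\pi)=\max\ &\sum_t\big[(\pi_t-\psi_-)r_t^--(\pi_t+\psi_+)r_t^+\big]\\
\text{s.t. }\ &B_t=B_{t-1}+\tau r_t^+-r_t^-/\rho,\quad 0\le B_t\le C,\quad B_N=B_0,\\
&0\le r_t^+\le r^{\rm u},\quad 0\le r_t^-\le r^{\rm d}.
\end{aligned}\tag{1}
$$

This is the storage model of [1] without self-discharge and with wear costs that are constant over the day.

A *population* is a measure $\mu$ on batteries with $\int(r^{\rm u}+r^{\rm d})\,d\mu<\infty$. It may be finite or a continuum. Let $Q=\int Q_\theta\,d\mu$, and let $r(\pi)=\int(r^+-r^-)\,d\mu$ be the aggregate of optimal schedules. The expected net load and the consumer surplus are

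$$
d(\pi)=b-G\pi+r(\pi),\qquad V(\pi)=\tfrac12\pi^TG\pi-b^T\pi+Q(\pi).
$$

The function $V$ is convex, $V(0)=0$, and

$$
-d(\pi)\in\partial V(\pi)\tag{2}
$$

however ties in (1) are resolved. Loads are scaled so that $\|d(\pi)\|_\infty\le1$ on $\Pi$ for every resolution of ties. Hence $|V(\pi)-V(\pi')|\le\|\pi-\pi'\|_1$ on $\Pi$.

### C. Retail Profit and Observations

Under decentralized integration, the retail profit and the utility's payoff are

$$
\mathsf{rp}(\pi)=(\pi-\lambda)^Td(\pi),\qquad \mathsf{sw}_\eta(\pi)=\mathsf{rp}(\pi)+\eta V(\pi),\qquad \eta\in[0,1].
$$

Let $\mathsf{sw}^*_\eta$ be the supremum over tariffs and resolutions of ties. A tariff is *$\varepsilon$-optimal* if its payoff is at least $\mathsf{sw}_\eta^*-\varepsilon$.

The utility does not know $(b,G,\mu)$. On each day it posts a tariff $\pi$, consumers respond optimally to that day's tariff, and the utility reads $d(\pi)+\zeta$. The noise $\zeta$ is independent of the past and of the posted tariff. Each of its coordinates is zero-mean and $1$-sub-Gaussian.

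## III. The Followers' Problem and Its Structure

Define the prices of buying and selling one unit of *stored* energy, and the gain from a round trip:

$$
\beta(p)=\frac{p+\psi_+}{\tau},\qquad \alpha(p)=\rho(p-\psi_-),\qquad q_\theta(p,p')=\big(\alpha(p')-\beta(p)\big)^+ .
$$

For $p\ge0$ we have $\alpha(p)\le\beta(p)$. Thus $q_\theta(p,p')=0$ whenever $p\ge p'\ge0$.

The *size* of a battery is $\sigma=(u,v,C,B_0)$, where $u=\tau r^{\rm u}$ and $v=r^{\rm d}/\rho$. For $S\subseteq[N]$, let $n_\uparrow(S)$ count the hours $t<N$ with $t\notin S$ and $t+1\in S$. Let $n_\downarrow(S)$ count those with $t\in S$ and $t+1\notin S$. For disjoint $L,H\subseteq[N]$, put

$$
\begin{aligned}
c_\sigma(S;L,H)&=u|L\cap S|+v|H\setminus S|+(C-B_0)\,n_\uparrow(S)+B_0\,n_\downarrow(S),\\
E_\sigma(L,H)&=\min_S c_\sigma(S;L,H).
\end{aligned}
$$

This minimum cut measures the energy that the battery can buy during $L$ and sell during $H$. It vanishes if either set is empty.

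Given $\pi$, sort its entries as $p_1\le\dots\le p_N$, breaking ties arbitrarily. Let $L_i$ be the hours of rank at most $i$, and $H_j$ the hours of rank at least $j$. For $i<j$ and a function $f$ of two prices, write

$$
\square_{ij}f=f(p_i,p_j)-f(p_{i+1},p_j)-f(p_i,p_{j-1})+f(p_{i+1},p_{j-1}).
$$

**Lemma 1 (Separation of Size and Losses).** *Let $\pi\ge0$, $L^\xi=\{t:\beta(\pi_t)\le\xi\}$, and $H^\xi=\{t:\alpha(\pi_t)>\xi\}$. Then*

$$
Q_\theta(\pi)=\int_{\mathbb R}E_\sigma(L^\xi,H^\xi)\,d\xi=\sum_{i<j}E_\sigma(L_i,H_j)\,\square_{ij}q_\theta .\tag{3}
$$

*Proof:* Attach a multiplier $\nu_t$ to the balance equation of hour $t$. By linear programming duality, $Q_\theta(\pi)$ is the minimum over $\nu\in\mathbb R^N$ of

$$
\sum_t\big[u(\nu_t-\beta(\pi_t))^++v(\alpha(\pi_t)-\nu_t)^+\big]+\sum_{t<N}\big[(C-B_0)(\nu_{t+1}-\nu_t)^++B_0(\nu_t-\nu_{t+1})^+\big].
$$

Write $c^\xi(S)=c_\sigma(S;L^\xi,H^\xi)$. Since $(y-x)^+=\int 1\{x\le\xi<y\}\,d\xi$, the dual objective equals $\int c^\xi(\{t:\nu_t>\xi\})\,d\xi$. It is therefore at least the integral in (3).

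For equality we need minimizers that decrease with $\xi$. Each $c^\xi$ is submodular. For $\xi<\xi'$, the difference $c^{\xi'}-c^\xi$ is nondecreasing under inclusion. If $S$ minimizes $c^\xi$ and $S'$ minimizes $c^{\xi'}$, then

$$
c^{\xi'}(S\cap S')-c^{\xi'}(S')\le c^\xi(S\cap S')-c^\xi(S')\le c^\xi(S)-c^\xi(S\cup S')\le0 .
$$

So $S\cap S'$ also minimizes $c^{\xi'}$.

The pair $(L^\xi,H^\xi)$ is constant on each of finitely many intervals. Intersecting successively gives decreasing minimizers $S^\xi$, which we may take to be $[N]$ on the first interval and empty on the last. The choice $\nu_t=\sup\{\xi:t\in S^\xi\}$ then attains the integral.

The sets $L^\xi$ and $H^\xi$ are disjoint. When both are nonempty, they equal $(L_i,H_j)$ for some $i<j$. The indicator of this event is

$$
\big(1\{\xi\ge\beta(p_i)\}-1\{\xi\ge\beta(p_{i+1})\}\big)\big(1\{\xi<\alpha(p_j)\}-1\{\xi<\alpha(p_{j-1})\}\big),
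$$

and its integral is $\square_{ij}q_\theta$. ∎

There are exponentially many pairs $(L,H)$, but the corresponding functions span a small space.

**Lemma 2 (Dimension).** *The functions $\sigma\mapsto E_\sigma(L,H)$ span a space of dimension $D_0=O(N^6)$.*

*Proof:* Let $f_t(1)$ and $f_t(0)$ be the least cost of a cut on hours $1,\dots,t$ with $t\in S$ and $t\notin S$, respectively. Starting from $f_0(0)=f_0(1)=0$,

$$
\begin{aligned}
f_{t+1}(1)&=u1_L(t+1)+\min\{f_t(1),\,f_t(0)+C-B_0\},\\
f_{t+1}(0)&=v1_H(t+1)+\min\{f_t(0),\,f_t(1)+B_0\},
\end{aligned}
$$

and $E_\sigma(L,H)=\min\{f_N(0),f_N(1)\}$.

At each step, the difference $f_t(1)-f_t(0)$ is clipped to $[-B_0,C-B_0]$ and then changed by $u$, $-v$, or $0$. All branches of the recursion are therefore decided by the signs of the linear forms

$$
e-e'+iu-jv,\qquad e,e'\in\{-B_0,0,C-B_0\},\quad 0\le i,j\le N.\tag{4}
$$

The nonzero forms define $O(N^2)$ hyperplanes through the origin of $\mathbb R^4$, and hence $O(N^6)$ open cells. Every function $E_\sigma(L,H)$ is continuous, and it is linear on each cell. It is thus determined by four coefficients per cell. ∎

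We also use the following fact about spanners [15]. A bounded subset of an $n$-dimensional space contains at most $n$ elements that express all its members with coefficients in $[-2,2]$. For a finite subset, $[-1,1]$ suffices. To see this, choose from the subset a basis of its span with maximal or nearly maximal absolute determinant, and apply Cramer's rule.

A *shape* $w=(L,M,H)$ is a partition of the day into off-peak, shoulder, and peak hours. Any part may be empty. For $0\le x\le y\le z$, the three-level tariff $w[x,y,z]$ charges $x$ on $L$, $y$ on $M$, and $z$ on $H$. Put

$$
Z_w(y,z)=Q(w[y,y,z])-Q(w[0,y,z]).
$$

Given $\pi$, let $w_{ij}$ be the shape with $L=L_i$ and $H=H_j$.

**Theorem 1 (Three-Level Tariffs Determine All Tariffs).** *The following hold for populations of batteries of the form (1).*

1. *For every population and every $\pi\in\Pi$,*
$$
Q(\pi)=\sum_{i<N}Q\big(w_{i,i+1}[p_i,p_i,p_{i+1}]\big)+\sum_{j\ge i+2}\square_{ij}Z_{w_{ij}} .\tag{5}
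$$

2. *There are $D=O(N^6)$ shapes $w^1,\dots,w^D$, depending only on $N$, with the following property. Let*
$$
\mathcal T=\{w^k[y,y,z],\ w^k[0,y,z]:\ k\le D,\ 0\le y\le z\le1\}.
$$
*For each $\pi\in\Pi$ there is a finite linear combination $\mathcal I_\pi$ of evaluations at points of $\mathcal T$ such that $Q(\pi)=\mathcal I_\pi Q$ for every population. Its coefficients have absolute sum at most $4N^2D$.*

3. *If every battery has $B_0=0$ and $u=v$, then $\lfloor N/2\rfloor$ two-level shapes suffice, with absolute sum at most $N^3$. The $k$th shape has peak hours $k+1,\dots,2k$.*

4. *In general, the values of $Q$ at two-level tariffs do not determine $Q$.*

*Proof:* Define $W_{L,H}(p,p')=\int E_\sigma(L,H)\,q_\theta(p,p')\,d\mu$. For prices in $[0,1]$ the integrand is at most $Nr^{\rm d}$. By Lemma 1,

$$
Q(\pi)=\sum_{i<j}\square_{ij}W_{L_i,H_j}.\tag{6}
$$

1) At the tariff $w[x,y,z]$, the integrand in (3) vanishes outside the range $\beta(x)\le\xi<\alpha(z)$. Within this range, the pair $(L^\xi,H^\xi)$ equals $(L,M\cup H)$ if $\xi<\alpha(y)$, equals $(L\cup M,H)$ if $\xi\ge\beta(y)$, and equals $(L,H)$ otherwise. Hence

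$$
\begin{aligned}
Q(w[x,y,z])={}&W_{L,M\cup H}(x,y)+W_{L\cup M,H}(y,z)\\
&+W_{L,H}(x,z)-W_{L,H}(x,y)-W_{L,H}(y,z).
\end{aligned}\tag{7}
$$

In particular, $Q(w[y,y,z])=W_{L\cup M,H}(y,z)$, and

$$
Z_w(y,z)=W_{L,H}(y,z)+\big[W_{L,H}(0,y)-W_{L,M\cup H}(0,y)\big]-W_{L,H}(0,z).
$$

For $j\ge i+2$, all four arguments of $\square_{ij}$ satisfy $y\le z$. The operator annihilates functions of a single argument, so $\square_{ij}Z_{w_{ij}}=\square_{ij}W_{L_i,H_j}$.

For $j=i+1$, the last three terms of $\square_{ij}W_{L_i,H_j}$ vanish. The first is $Q(w_{i,i+1}[p_i,p_i,p_{i+1}])$. Substituting in (6) gives (5).

2) Associate with each shape the triple of functions of $\sigma$

$$
\big(E_\sigma(L,M\cup H),\ E_\sigma(L\cup M,H),\ E_\sigma(L,H)\big).
$$

These triples form a finite set in a space of dimension at most $3D_0$. Choose a spanner $w^1,\dots,w^D$.

The right side of (7) is linear in the triple. Hence $Q(w[x,y,z])=\sum_k a_k(w)\,Q(w^k[x,y,z])$, where $|a_k(w)|\le1$ and the coefficients depend on neither the population nor the prices. Apply this to each of the at most $4N^2$ evaluations of $Q$ in (5).

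3) Suppose that $B_0=0$ and $u=v=1$. Then $E_\sigma(L,H)$ is concave and piecewise linear in $C$, and by (4) its breakpoints are integers. The cut $S=H$ shows that it is at most $CN/2$.

It is constant for $C\ge\lfloor N/2\rfloor$. Indeed, a cut with $n_\uparrow>0$ then costs at least $\min\{|L|,|H|\}$, which is attained by $\emptyset$ or $[N]$. By homogeneity,

$$
E_\sigma(L,H)=\sum_{k\le N/2}a_k\min\{C,ku\},\qquad a_k\ge0,\quad\sum_ka_k\le N/2,
$$

with coefficients that depend only on $(L,H)$.

For the $k$th two-level shape, the cut $S=H$ costs $C$, and every cut with $n_\uparrow>0$ costs at least $C$. The other cuts are initial segments, the cheapest of which costs $ku$. So this shape has $E_\sigma=\min\{C,ku\}$. The claim follows from (6), which has at most $2N^2$ terms.

4) Take $N=3$, $\tau=\rho=1$, $\psi_+=1/2$, $\psi_-=0$, $C=20$, and $B_0=10$. Compare one battery having $(u,v)=(3,3)$ with two batteries having $(2,1)$ and $(1,2)$. For all of them, $E_\sigma(L,H)=\min\{u|L|,v|H|\}$.

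Both populations have total $E$ equal to $3$ when $(|L|,|H|)$ is $(1,2)$ or $(2,1)$. Their values therefore agree at all two-level tariffs. At $\pi=(0,\tfrac12,1)$, their values are $3/2$ and $1$. ∎

## IV. Learning the Pareto Front

### A. General characteristics and intuitions

*a) Centralized integration:* The utility knows its own batteries and operates them against the wholesale price. Only the finitely many parameters $(b,G)$ remain to be learned.

*b) Decentralized integration:* By (2), the meter reports a noisy gradient of consumer surplus. Theorem 1 reduces surplus in $N$ dimensions to surplus on finitely many triangles. On a triangle, about $\delta^{-2}$ gradient readings recover a function to uniform accuracy $\delta$.

Retail profit is a directional derivative of surplus. Controlling it to accuracy $\varepsilon$ takes $\delta\approx\varepsilon^2$, which gives $\varepsilon^{-4}$ days.

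The lower bound reflects the two ways in which a battery loses money, inefficiency and wear. Together they can hide a gain of size $\varepsilon$ at any of $\varepsilon^{-2}$ pairs of buying and selling prices. Testing each pair takes $\varepsilon^{-2}$ days.

### B. Analysis of Centralized Integration

Suppose that the utility owns and knows the same population $\mu$. It reads $b-G\pi+\zeta$, and its payoff is [1]

$$
\mathsf{sw}^{\rm c}_\eta(\pi)=(\pi-\lambda)^T(b-G\pi)+\eta\big(\tfrac12\pi^TG\pi-b^T\pi\big)+Q(\lambda).
$$

**Theorem 2 (Centralized Integration).** *Let $\eta\in[0,1]$ and $\varepsilon,\gamma\in(0,1)$.*

1. *Fix a rule for ties. Without knowing $(b,G)$, the centralized utility can imitate any pricing policy of the decentralized utility and obtain at least the same payoff on every day.*
2. *With probability at least $1-\gamma$, it can maximize $\mathsf{sw}^{\rm c}_\eta$ to within $\varepsilon$ after $O(N^5\varepsilon^{-2}\log(N/\gamma))$ days.*

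*Proof:* By adding $r(\pi)$ to its readings, the centralized utility reproduces the decentralized observations. The subgradient inequality gives $(\pi-\lambda)^Tr(\pi)\le Q(\lambda)-Q(\pi)$. Therefore

$$
\mathsf{sw}_\eta(\pi)\le\mathsf{sw}^{\rm c}_\eta(\pi)-(1-\eta)Q(\pi)\le\mathsf{sw}^{\rm c}_\eta(\pi).
$$

For the second claim, post $0$ and each unit vector for $O(N^4\varepsilon^{-2}\log(N/\gamma))$ days. This estimates all entries of $b$ and $G$ to within a small multiple of $\varepsilon/N^2$. The payoff is then known uniformly to within $\varepsilon/2$. ∎

### C. Analysis of Decentralized Integration

**Theorem 3 (Decentralized Integration).** *Consider the model of Section II, and let $\delta,\varepsilon,\gamma\in(0,1)$.*

1. *A randomized, nonadaptive experiment of $\mathrm{poly}(N)\,\delta^{-2}\log^4(2/(\delta\gamma))$ days produces $\hat V$ with $\sup_\Pi|\hat V-V|\le\delta$, with probability at least $1-\gamma$.*

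2. *After $\mathrm{poly}(N)\,\varepsilon^{-4}\log^4(2/(\varepsilon\gamma))$ days, the following hold with probability at least $1-\gamma$, simultaneously for all $\lambda\in\Pi$ and all resolutions of ties.*
   - *For every $\eta\in[0,1]$, the utility can name an $\varepsilon$-optimal tariff.*
   - *For every target $\Delta$ such that profit at least $\Delta+\varepsilon$ is achievable, it can name a tariff with profit at least $\Delta$ and consumer surplus at least $\sup\{V(\pi):\mathsf{rp}(\pi)\ge\Delta+\varepsilon\}-\varepsilon$.*

*Proof:* *Step 1: including the demand.* Let $R_\pi f=f(\pi)-\mathcal I_\pi f$. Restricted to polynomials of degree at most two, the functionals $R_\pi$ form a bounded set in a space of dimension at most $(N+1)^2$. Choose a spanner indexed by tariffs $\pi^{(j)}$. On these polynomials,

$$
R_\pi=\sum_ja_j(\pi)R_{\pi^{(j)}},\qquad |a_j(\pi)|\le2 .
$$

Both sides vanish on $Q$ by Theorem 1. The identity therefore holds for $V$:

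$$
V(\pi)=\mathcal I_\pi V+\sum_ja_j(\pi)\big[V(\pi^{(j)})-\mathcal I_{\pi^{(j)}}V\big].\tag{8}
$$

The coefficients in (8) do not depend on $(b,G,\mu)$. Their absolute sum is at most some $\Lambda=\mathrm{poly}(N)$, with $\Lambda\ge1$. It suffices to estimate $V$ to accuracy $\delta_1=\delta/\Lambda$ on $\mathcal T$ and at the tariffs $\pi^{(j)}$.

*Step 2: one segment.* Let $\pi,\pi'\in\Pi$ satisfy $\|\pi'-\pi\|_1\le s$. Post a uniformly random point of the segment between them, and take the inner product of the reading with $\pi-\pi'$.

Along the segment, $V$ is Lipschitz and differentiable almost everywhere. Wherever it is differentiable, every subgradient gives its derivative. By (2), the inner product thus has mean $V(\pi')-V(\pi)$, whatever the resolution of ties.

The inner product is the sum of a variable in $[-s,s]$ and an independent $s$-sub-Gaussian noise. Its average over $n$ days therefore satisfies

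$$
\Pr(|\text{error}|>a)\le2\exp\big(-na^2/(4s^2)\big).\tag{9}
$$

Since $V(0)=0$, one segment handles each $\pi^{(j)}$.

*Step 3: one triangle.* The set $\mathcal T$ consists of $2D$ families, each indexed by the triangle $0\le y\le z\le1$. In each family, the origin corresponds to the zero tariff.

Let $\ell^*$ be the least integer with $N2^{-\ell^*}\le\delta_1/2$. For $0\le\ell\le\ell^*$, the points of level $\ell$ are those whose coordinates are multiples of $2^{-\ell}$. There are at most $4^{\ell+1}$ of them.

The parent of a point of level $\ell\ge1$ is obtained by rounding both coordinates down to level $\ell-1$. It lies in the triangle. Points of level zero have the origin as their parent. The tariffs of a point and its parent differ by at most $N2^{-\ell}$ in $\|\cdot\|_1$.

Let $K\le\mathrm{poly}(N)\delta^{-2}$ be the total number of segments, over all families and all $\pi^{(j)}$. On each parent–child segment of level $\ell$, spend

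$$
n_\ell=\big\lceil16N^2\,4^{-\ell}(\ell^*+1)^2\,\delta_1^{-2}\log(2K/\gamma)\big\rceil
$$

days. Spend $n_0$ days on each segment from $0$ to $\pi^{(j)}$. By (9), with probability at least $1-\gamma$, all increments have error at most $\delta_1/(2(\ell^*+1))$.

To estimate $V$ at a point of a family, round it down to level $\ell^*$ and add the increments along its chain of parents. The error is at most $\delta_1$. The number of days per family is

$$
\sum_{\ell\le\ell^*}4^{\ell+1}n_\ell=O\big(N^2(\ell^*+1)^3\delta_1^{-2}\log(2K/\gamma)\big).
$$

This proves part 1.

*Step 4: from surplus to profit.* For $0<h<1$, put

$$
\pi^h=(1-h)\pi+h\lambda,\qquad g(\pi)=\frac{V(\pi^h)-V(\pi)}{h}.
$$

Then $|g|\le N$. Applying (2) at $\pi$ and at $\pi^h$ gives, for every resolution of ties,

$$
\mathsf{rp}(\pi)\le g(\pi),\qquad \mathsf{rp}(\pi^h)\ge(1-h)g(\pi)\ge g(\pi)-hN,\qquad V(\pi^h)\ge V(\pi)-hN.\tag{10}
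$$

Take $h=\varepsilon/(8N)$ and $\delta=\varepsilon h/24$. Define $\hat g$ from $\hat V$ as $g$ is defined from $V$. On the event of part 1, both $\hat g$ and $\hat V$ have error at most $\varepsilon/12$, for all $\pi$ and $\lambda$.

For a weight $\eta$, let $\hat\pi$ maximize $\hat g+\eta\hat V$ to within $\varepsilon/8$, and post $\hat\pi^h$. By (10), the loss is at most $\varepsilon/3+\varepsilon/8+\varepsilon/4<\varepsilon$.

For a target $\Delta$, let $\hat\pi$ maximize $\hat V$ to within $\varepsilon/8$ subject to $\hat g\ge\Delta+\varepsilon/2$, and post $\hat\pi^h$. The profit is at least $\Delta+\varepsilon/2-\varepsilon/12-\varepsilon/8>\Delta$. Every tariff with profit at least $\Delta+\varepsilon$ satisfies the constraint. The loss in surplus is therefore at most $\varepsilon/6+\varepsilon/8+\varepsilon/8<\varepsilon$. ∎

The experiment does not depend on the wholesale price, and its length does not depend on the number of battery types. It never has to separate storage from consumption in the meter readings.

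### D. Limits of Learning under Decentralized Integration

The next theorem shows that adaptive experiments cannot improve the exponent. The weight $\eta=1$ is excluded because $\pi=\lambda$ is then optimal.

**Theorem 4 (Lower Bounds).** *Fix $N\ge2$ and $\eta\in[0,1)$, and let the noise be standard Gaussian. There is $c=c(N,\eta)>0$ such that the following hold for all small $\varepsilon$.*

1. *Any procedure that returns an $\varepsilon$-optimal tariff with probability at least $2/3$ on every instance needs at least $c\,\varepsilon^{-4}$ days. This holds even when it is known that $b=0$, $G=0$, and all batteries have one given size.*
2. *If $Q$ may be an arbitrary convex function satisfying the normalization of Section II, and $\eta=0$, then at least $c\,\varepsilon^{-(N+2)}$ days are needed.*

*Proof:* Constants in this proof depend only on $N$ and $\eta$.

1) Let $\lambda_2=1$ and $\lambda_t=0$ for $t\ne2$. Give every battery $u=v=C=\tau=1$ and $B_0=\psi_-=0$. The efficiency $\rho$ is distributed by Lebesgue measure on $[\tfrac12,1]$. Given $\rho$, the wear cost $\psi=\psi_+>0$ has a density, with cumulative mass $F_\rho$.

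*Step 1: reduction to two prices.* Put $s=\rho\pi_2-\pi_1$, so that $s\le\rho$. Let $x\in[0,1]$ be the stored energy that a battery sells in hour 2. The battery's contribution to the payoff is

$$
\rho x-r_2^+-\psi\sum_tr_t^+-(1-\eta)Q_\theta(\pi)\ \le\ (\rho-\psi)x-(1-\eta)(s-\psi)^+ .
$$

Since $\psi>0$, it never charges and discharges in the same hour. So $x$ must be bought in hour 1. If $s<\psi$, cancelling this trade is profitable, and thus $x=0$. If $s>\psi$, the contribution is at most $\rho-s+\eta(s-\psi)$. Integrating,

$$
\mathsf{sw}_\eta(\pi)\le J(\pi_1,\pi_2):=\int_{1/2}^1\Big[(\rho-s)F_\rho(s)+\eta\int_{-\infty}^sF_\rho\Big]d\rho ,\tag{11}
$$

with equality when $\pi_t=0$ for all $t\ge3$. With $\bar q=\int q_\theta\,d\mu$, we can also write

$$
J(p,p')=\eta\bar q-p\,\partial_1\bar q+(1-p')\,\partial_2\bar q.\tag{12}
$$

*Step 2: a base population.* Let

$$
F^0_\rho(s)=\tfrac18(\rho-s)^{\eta-1}\min\{1,32s\},\qquad 0\le s\le3\rho/4,
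$$

extended by zero on the left and by a constant on the right. The total mass is at most $1/2$, so the normalization holds. The density is at most $40$ everywhere, and at least $(1-\eta)/8$ on $(1/32,3\rho/4)$.

The derivative in $s$ of the bracket in (11) is $(\rho-s)F_\rho'-(1-\eta)F_\rho$. For $F^0$ it is positive on $(0,1/32)$, zero on $(1/32,3\rho/4)$, and negative afterwards.

On the rectangle $\Omega=[0,\tfrac1{16}]\times[\tfrac14,\tfrac12]$ we have $1/16\le s\le\rho/2$. Hence $J^0$ attains its global maximum at every point of $\Omega$.

*Step 3: a localized perturbation.* Fix a smooth $\chi\ge0$ with compact support in $(\tfrac12,1)$ and $\int\chi=1$. Fix a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=0$ and $\phi'(0)=1$. For $z\in\Omega$ and $0<\omega\le1/32$, set

$$
F^z_\rho(s)=F^0_\rho(s)+c_0\,\omega\,\chi(\rho)\,\phi'\Big(\frac{s-(\rho z_2-z_1)}{\omega}\Big),
$$

where $c_0>0$ satisfies $c_0\|\chi\|_\infty\|\phi''\|_\infty\le(1-\eta)/8$. This is a valid population, with unchanged total mass and density at most $41$.

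Put $X=(p-z_1)/\omega$, $Y=(p'-z_2)/\omega$, and $R=\max\{|X|,|Y|\}$. The change in $\bar q$ is

$$
e_z(p,p')=c_0\omega^2\int\chi(\rho)\,\phi(\rho Y-X)\,d\rho .
$$

We claim that

$$
|e_z|=O(\omega^2),\qquad \|\nabla e_z\|=O\Big(\frac{\omega}{1+R^2}\Big).\tag{13}
$$

The first bound is immediate. Each partial derivative has the form $\pm c_0\omega\int\tilde\chi(\rho)\phi'(\rho Y-X)\,d\rho$, where $\tilde\chi$ is $\chi$ or $\rho\chi$. This integral is bounded, and it vanishes unless $|X|\le|Y|+1$. For $|Y|\ge1$, integration by parts bounds it by

$$
|Y|^{-1}\|\tilde\chi'\|_\infty\int_{\mathbb R}|\phi(\rho Y-X)|\,d\rho=O(Y^{-2}).
$$

This proves (13).

Let $c_1=c_0/4$. By (11),

$$
J^z(z)-J^0(z)=c_0\omega\int\chi(\rho)(\rho-\rho z_2+z_1)\,d\rho\ge c_1\omega .
$$

By (12) and (13), there is a constant $R_0\ge1$ such that, for small $\omega$, we have $J^z-J^0\le c_1\omega/3$ outside the square $U_z=\{R\le R_0\}$. In population $z$, a tariff with $(\pi_1,\pi_2)\notin U_z$ therefore loses more than $c_1\omega/2$.

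Let $\mathcal Z\subset\Omega$ be a grid of spacing $3R_0\omega$. Its squares $U_z$ are disjoint, and $|\mathcal Z|$ is of order $\omega^{-2}$.

*Step 4: information.* Resolve ties by taking limits of optimal schedules at $\pi+a(1,2,\dots,N)$ as $a\downarrow0$. For small $a$, these tariffs have distinct positive entries in a fixed order. Almost every battery has $\psi\ne\rho\pi_{t'}-\pi_t$ for all $t,t'$. Its limiting net schedule is then obtained by differentiating (3) in that order.

It follows that $d^z(\pi)-d^0(\pi)$ is a linear combination of the partial derivatives of $e_z$ at the pairs $(\pi_t,\pi_{t'})$, with coefficients bounded in terms of $N$. The sum of $(1+R^2)^{-2}$ over the grid is bounded by a constant. So (13) gives, for every $\pi$,

$$
\sum_{z\in\mathcal Z}\|d^z(\pi)-d^0(\pi)\|_2^2=O(\omega^2).
$$

Let $P_z$ be the law of an $n$-day adaptive experiment and its output in population $z$, and let $P_0$ be the law in the base population. The chain rule for relative entropy gives $\sum_z\mathrm{KL}(P_0\|P_z)=O(n\omega^2)$.

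Let $A_z$ be the event that the first two prices of the output lie in $U_z$. These events are disjoint. The inequalities of Pinsker and Jensen give

$$
\frac1{|\mathcal Z|}\sum_zP_z(A_z)\le\frac1{|\mathcal Z|}+O\Big(\sqrt{n\omega^2/|\mathcal Z|}\Big).\tag{14}
$$

For small $\omega$ and $n\le c_2\omega^{-4}$, with a suitable $c_2>0$, the right side is at most $1/2$. Taking $\omega=2\varepsilon/c_1$ proves part 1.

2) This part follows the pattern of [8]. Let $\lambda=(1,\dots,1)$, $b=0$, $G=0$, and

$$
Q^0(\pi)=\sum_t\int_0^{\pi_t}\frac{ds}{8(1-\min\{s,3/4\})}.
$$

The profit $(\lambda-\pi)^T\nabla Q^0$ is maximal throughout $[0,\tfrac34]^N$. In the interior of this cube, the Hessian is at least $I/8$.

Let $\Phi$ be smooth and supported in $[-1,1]^N$, with $\nabla\Phi(0)=\lambda$. For $z$ in a grid of spacing $3\omega$ in $[\tfrac14,\tfrac12]^N$, add $c_0\omega^2\Phi((\pi-z)/\omega)$ to $Q^0$. For small $c_0$ and $\omega$, convexity and the normalization are preserved.

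The profit at $z$ rises by at least $c_0\omega$. The load changes by $O(\omega)$, and only on disjoint cubes. Thus (14) applies with $|\mathcal Z|$ of order $\omega^{-N}$. ∎

## V. Pricing while Learning

### A. General characteristics and intuitions

A utility also pays for its experiments. Its *regret* over $T$ days is the expected sum of the daily losses $\mathsf{sw}_\eta^*-\mathsf{sw}_\eta(\pi)$. Experimenting first and pricing afterwards gives a bound for every population. A better rate is possible when few batteries are close to indifference at any one tariff.

Call an instance *$\Gamma$-diffuse* if the entries of $G$ are at most $\Gamma$ in absolute value, all batteries have $\tau\ge1/2$, and

$$
\int(r^{\rm u}+r^{\rm d})\,1\{|\alpha(p')-\beta(p)|\le s\}\,d\mu\le\Gamma s\qquad\text{for all }p,p'\in[0,1],\ s>0.\tag{15}
$$

Condition (15) holds for some $\Gamma$ when the round-trip wear cost $\rho\psi_-+\psi_+/\tau$ has a bounded conditional density, given the size and efficiencies.

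### B. Analysis of Regret

**Theorem 5 (Regret).** *Consider the model of Section II with $T\ge2$.*

1. *Regret $\mathrm{poly}(N)\,T^{4/5}\log^4T$ is achievable for all populations, even if the known price $\lambda$ changes daily.*
2. *For fixed $\lambda$, regret $\mathrm{poly}(N)(1+\Gamma)\,T^{3/4}\sqrt{\log T}$ is achievable on all $\Gamma$-diffuse instances.*
3. *For $N\ge2$, $\eta<1$, and large $T$, every policy has regret at least $c(N,\eta)\,T^{3/4}$ on some $100$-diffuse instance with fixed $\lambda$.*

We use the following known result [17]. Suppose that $k$ actions have mean rewards in $[0,1]$, that the vector of means lies in a known subspace of dimension $n$, and that the noise is $1$-sub-Gaussian. Then phased elimination has expected regret $O(\sqrt{nT\log(kT)})$.

*Proof:* 1) Apply Theorem 3 with $\varepsilon=T^{-1/5}$ and $\gamma=1/T$. Each day of the experiment loses at most $4N$.

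2) Call a tariff *generic* if its entries are positive and distinct. By (10) and the continuity of $g$ and $V$, generic tariffs come arbitrarily close to $\mathsf{sw}_\eta^*$. To see this, take $h$ small and perturb $\pi$ so that $\pi^h$ is generic.

Let $\pi,\pi'$ be generic tariffs with the same order and $\|\pi-\pi'\|_\infty\le s$. Along the segment between them, each quantity $\alpha(\pi_{t'})-\beta(\pi_t)$ moves by at most $3s$.

If all these quantities exceed $3s$ in absolute value, then (3) shows that $Q_\theta$ is affine near the segment. The battery's net schedule is then the same at both ends. By (15), the remaining batteries have total power at most $3N^2\Gamma s$. Thus $\|d(\pi)-d(\pi')\|_\infty\le4N^2\Gamma s$, and the payoffs differ by at most $\mathrm{poly}(N)(1+\Gamma)s$.

Let $m=N\lceil T^{1/4}\rceil$, and let $\mathcal A$ consist of the tariffs with distinct entries in $\{1/m,\dots,1\}$. Replace the sorted entries $p_i$ of a generic tariff by $(\lfloor(m-N)p_i\rfloor+i)/m$. This preserves their order and moves each by at most $N/m$. Restricting to $\mathcal A$ therefore costs at most $\mathrm{poly}(N)(1+\Gamma)T^{-1/4}$ per day.

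Choose a basis $E^1,\dots,E^{D_0}$ from among the functions of Lemma 2. For $\pi\in\mathcal A$, condition (15) allows us to differentiate (3) for almost every battery of nonzero power. The result expresses $r(\pi)$ as a known linear combination of the $2D_0m^2$ numbers

$$
\int \rho\,E^k_\sigma\,1\{\alpha(p')>\beta(p)\}\,d\mu,\qquad \int \tau^{-1}E^k_\sigma\,1\{\alpha(p')>\beta(p)\}\,d\mu,
$$

where $p,p'$ range over the grid. Including $b$ and $G$, the vector $(\mathsf{rp}(\pi))_{\pi\in\mathcal A}$ lies in a known subspace of dimension at most $\mathrm{poly}(N)\sqrt T$.

The policy first runs part 1 of Theorem 3 with $\delta=T^{-1/4}$ and $\gamma=1/T$, and clips $\hat V$ to $[-N,N]$. This costs at most $\mathrm{poly}(N)\sqrt T\log^4T$.

It then runs phased elimination on $\mathcal A$ with reward

$$
(\pi-\lambda)^T(d(\pi)+\zeta)+\eta\hat V(\pi).
$$

The known term $\eta\hat V$ and an affine rescaling add at most two dimensions. Since $|\mathcal A|\le m^N$, the cited bound gives regret $\mathrm{poly}(N)T^{3/4}\sqrt{\log T}$ for this reward. The error of $\hat V$ adds at most $2T^{3/4}+4N$.

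3) The populations in part 1 of Theorem 4 satisfy (15) with $\Gamma=82$. Given a policy, take as its output the tariff of a uniformly chosen day. Apply (14) with $n=T$ and $\omega=(c_2/T)^{1/4}$. In some population $z$, at least half of the days in expectation fall outside $U_z$. Each such day loses more than $c_1\omega/2$. ∎

## VI. Conclusion

We have studied the two integration models of [1] when the utility must learn from its meter. For leak-free batteries with linear wear costs, the value of storage at every hourly tariff is fixed by its values at three-level tariffs. The decentralized Pareto front can therefore be learned in a number of days polynomial in $N$ and $1/\varepsilon$.

Unknown demand gives decentralized integration no advantage in the weighted payoff. It also makes the difference in information visible: the exponent of learning is at most two when the utility owns the batteries, and exactly four when consumers do.

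Several limitations remain. The polynomials in $N$ have high degree, so the bounds establish scaling and are not designs for a practical pilot. We make no claim about the time needed to choose the shapes or to optimize the learned model. For populations that are not diffuse, the regret exponent is located only between $3/4$ and $4/5$. Self-discharge, nonlinear wear, and distinct import and export prices lie outside Lemma 1 and need a separate analysis.
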